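# A Short Proof of the Regret Bound for Adaptive Reference Levels in a Level-Crossing Converter

Claude

*Autonomous unpublished manuscript*

A level-crossing analog-to-digital converter (LC ADC) can learn its reference levels by exponential weighting. Guan, Kozat, and Singer bounded the expected excess distortion of such a converter over the best constant level set. We give a short, self-contained proof of their bound, with the same constants. The weights are differentiated once, and the resulting equation is used twice. No moment generating function, Taylor expansion, or convex duality is needed. We work under two conditions on which the original proof also relies: between updates the converter outputs the reconstruction of the selected constant scheme, and every constant scheme obeys a given pointwise error bound. Two examples show that the published inequality can fail if either condition is removed.

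## 1. INTRODUCTION

An LC ADC records the instants at which its input passes through certain reference levels. It produces few samples while the input is quiet, and its accuracy depends on which levels are active. Guan, Kozat, and Singer [1] proposed to redraw the active levels periodically, using the exponential weighting rule of [2–4]. Their main result [1, Theorem 1] says that, with a tuned learning rate, the expected normalized distortion exceeds that of the best constant level set by $O(T^{-1/2})$ on a bounded input of duration $T$. An extension to time-varying competitors appears in [5].

Two routes to a bound with these constants are well established. The first follows a logarithmic potential from one update to the next and estimates each increment by Hoeffding's lemma [6]. This is the textbook argument [7, Theorem 2.2]. It is the one used in [1], and it remains in use for batched updates [8]. The second route, introduced by Sorin [9] and developed by Kwon and Mertikopoulos [10], compares the algorithm with an ideal one whose weights are refreshed continuously. In [10], the comparison rests on the strong convexity of the entropy and on a duality theorem. On both routes, the constant $1/8$ comes from an auxiliary result with a proof of its own.

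In this paper, we keep the comparison of [9, 10] and dispense with the auxiliary result. The differential equation that bounds the regret of the ideal algorithm also limits how fast the weights can move, through the elementary inequality
$$(a-b)c\le a(D-b),\qquad a,b,c\in[0,D].$$
The constant $1/8$ is then the product of $1/4$, the maximum of $m(1-m)$, and $1/2$, the average age of the weights measured in update periods. The argument needs the two conditions mentioned in the abstract. Both are used in the proof in [1], although its theorem does not list them.

Section 2 describes the converter and states the two conditions. Section 3 gives the algorithm and its guarantee, and compares the proof with earlier ones. Section 4 contains the examples, and Section 5 is a summary. The proofs are in the appendices.

## 2. THE CONVERTER AND ITS REFERENCE LEVELS

This section fixes the model, in notation close to that of [1].

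### 2.1. Level sets and constant schemes

The input $x_t$, $0\le t\le T$, is a fixed measurable signal with $|x_t|\le A/2$. A $B$-bit converter has reference levels in $[-A/2,A/2]$ with spacing $\delta=A/2^B$, and we put $\rho=1-2^{-B}$. At any time, $p$ levels are active. The possible level sets form a class $\mathcal L=\{\mathcal L_1,\dots,\mathcal L_K\}$, where $K=|\mathcal L|$.

The input is compared with the active levels every $\tau$ seconds. A crossing between two comparisons is assigned to the midpoint of that interval. The *constant scheme* $\mathcal L_k$ keeps the same levels active throughout. Its reconstruction $\hat x_t(\mathcal L_k)$ starts at $0$ and afterwards holds the level most recently crossed. Its instantaneous and cumulative errors are
$$f_t^k=\big(x_t-\hat x_t(\mathcal L_k)\big)^2,\qquad e_t^k=\int_0^t f_s^k\,ds. \tag{1}$$
The best constant scheme in hindsight, $L_0^*$, has error $e(L_0^*)=\min_k e_T^k$.

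### 2.2. The adaptive reconstruction and its error

An adaptive converter selects a level set $L_n\in\mathcal L$ at each time $nv$, where $v>0$ is the update period. We write $\hat x_t$ for its output and make two assumptions.

**(C1)** On the block $[nv,(n+1)v)$, the output is $\hat x_t=\hat x_t(L_n)$, the reconstruction of the selected constant scheme.

**(C2)** There is a constant $D>0$ with $f_t^k\le D$ for all $k$ and $t$.

Condition (C1) is the identification made in [1, (13)] and in the last line of [1, (B.5)]. It amounts to loading the held value of the new scheme at each update. That value is available, because the algorithm tracks every constant scheme in order to compute its weights.

Condition (C2), with $D=(\rho A)^2$, is the bound on the integrand in [1, (B.7)]. It holds for every admissible input if the levels are at least $\delta$ away from $\pm A/2$, as they are in the grid [1, (15)]. It also holds for a grid of $2^B$ levels if the input stays between the outermost two. The choice $D=A^2$ is always valid.

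## 3. COMPETING WITH THE BEST CONSTANT LEVEL SET

We now recall the algorithm, state its guarantee, and explain what the proof saves.

### 3.1. The sequential algorithm

For a learning rate $\eta>0$, define
$$w_t^k=\frac{\exp(-\eta e_t^k)}{\sum_{j=1}^K\exp(-\eta e_t^j)},\qquad 0\le t\le T. \tag{2}$$
The continuous-time sequential algorithm (CSA) of [1] draws $L_n$ with
$$\Pr(L_n=\mathcal L_k)=w_{nv}^k. \tag{3}$$
For $n=0$ this is the uniform distribution. The algorithm reads the weights only at multiples of $v$, but the proof uses them at all times.

Let $u(t)=v\lfloor t/v\rfloor$ be the time of the latest update, and let $e_T(L^T_{\rm CSA})=\int_0^T(x_t-\hat x_t)^2dt$. By (C1) and (3),
$$E\big[e_T(L^T_{\rm CSA})\big]=\int_0^T\sum_{k=1}^K w_{u(t)}^k f_t^k\,dt. \tag{4}$$

### 3.2. The performance guarantee

**Theorem 1.** *Assume (C1) and (C2). For all $\eta,v,T>0$, the CSA satisfies*
$$\frac1T E\big[e_T(L^T_{\rm CSA})\big]\le\frac{e(L_0^*)}{T}+\frac{\ln|\mathcal L|}{\eta T}+\frac{\eta vD^2}{8}. \tag{5}$$
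*If the initial set $L_0$ is chosen arbitrarily instead of uniformly, (5) holds with $Dv/T$ added on the right. In particular, when $D=(\rho A)^2$, for any choice of $L_0$,*
$$\frac1T E\big[e_T(L^T_{\rm CSA})\big]\le\frac{e(L_0^*)}{T}+\frac{\ln|\mathcal L|}{\eta T}+\frac{\eta v(\rho A)^4}{8}+\frac{(\rho A)^2v}{T}. \tag{6}$$
*If, moreover, $|\mathcal L|\ge2$ and $\eta=\sqrt{8\ln|\mathcal L|/((\rho A)^4vT)}$, then*
$$\frac1T E\big[e_T(L^T_{\rm CSA})\big]\le\frac{e(L_0^*)}{T}+(\rho A)^2\sqrt{\frac{v\ln|\mathcal L|}{2T}}+\frac{(\rho A)^2v}{T}. \tag{7}$$

The proof is in Appendix A. Inequality (6) is [1, (7)]. For fixed $A$ and $v$, (7) gives the rate $O(\sqrt{\ln|\mathcal L|/T})$ of [1, (8)]. In [1], the last term of (6) pays for an incomplete final block. Here that block needs no separate treatment, and the term is absent when $L_0$ is uniform.

The second term on the right of (5) would be incurred even if the weights were refreshed continuously. The third is the cost of using old weights, and the proof depends on the update schedule only through their age.

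**Corollary 1.** *Assume (C2), and let $u$ be any deterministic measurable function with $0\le u(t)\le t$. If the output at each time $t$ equals $\hat x_t(\mathcal L_k)$ with probability $w_{u(t)}^k$, then*
$$E\int_0^T(x_t-\hat x_t)^2dt\le e(L_0^*)+\frac{\ln|\mathcal L|}{\eta}+\frac{\eta D^2}{4}\int_0^T\big(t-u(t)\big)\,dt. \tag{8}$$

See Appendix B. For blocks of unequal lengths $v_n$, the last term is $\eta D^2\sum_n v_n^2/8$, in agreement with the batched bound of [8]. If the weights reach the converter $d$ seconds late, $v$ is replaced by $v+2d$ in (5).

### 3.3. Comparison with earlier proofs

The shortest self-contained proof we know from the literature combines [7, Theorem 2.2] with the change-of-measure proof of Hoeffding's lemma [11, Lemma 2.2]. It bounds a potential from below and writes each of its increments as a cumulant generating function. It then introduces a tilted family of distributions, identifies a second derivative with a variance, bounds that variance, applies Taylor's theorem, and telescopes. The proof in [10] uses Fenchel's inequality and the envelope theorem for the ideal algorithm. It then obtains Lipschitz continuity of the weights from the strong convexity of the entropy.

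Appendix A uses one first derivative, one inequality between three numbers, and the mean of a sawtooth. It cites no result beyond elementary calculus. The classical proof is also short, so the saving is of one layer: there is no lemma beneath the main argument.

The ingredients have precedents.

- The comparison with continuously refreshed weights is due to Sorin [9]. Our closest antecedent is [10, Theorem 5.1], which also integrates over the time elapsed since an update.
- Equation (A.1) is the replicator equation [12]. Its use in Step 1 is standard; see, for example, [13, Appendix C].
- The estimate in Step 2 is one side of Grüss's covariance inequality [14], proved here on the spot. A sharp total variation bound that implies (A.5) is [15, Theorem 5.1].
- When the errors are constant on each block, the quantity estimated in Steps 2 and 3 is the Taylor remainder in Hoeffding's lemma.

Our contribution is the arrangement, in which both halves of the bound are read directly from (A.1). We claim no novelty for the exponential weights bound itself.

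## 4. WORKED EXAMPLES

The following examples show that (C1) and (C2) do not discard a true part of the published statement merely for convenience: without either one, (6) is false. In both examples, $A=4$ and $p=1$.

### 4.1. A converter that holds its own last sample

Read literally, [1, (2) and (A4)] describe a converter that holds its own last sample across updates, in place of (C1). Take $B=2$, levels $\{-1,0,1\}$, $\tau\le v/4$, and a uniform $L_0$. Condition (C2) holds with $D=(\rho A)^2=9$. Let $x_t=2$ for $t<v/2$, and $x_t=3/4$ afterwards.

The only crossing is that of level $1$, in the first block. With probability $2/3$, this level is inactive at that time, and the converter outputs $0$ forever. Its expected squared error for $t\ge v$ is therefore
$$\frac13\cdot\frac1{16}+\frac23\cdot\frac9{16}=\frac{19}{48},$$
while that of the constant scheme $\{1\}$ is $3/48$. The normalized regret tends to $1/3$ as $T\to\infty$, whatever the learning rate. Thus (7) fails, as does (6) for small $\eta v$.

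### 4.2. Levels for which the error exceeds $\rho A$

Now assume (C1), and take $B=1$ with levels $\{-1,1\}$, so that $\rho A=2$. Let $v=5\tau/2$, and let $x_t=2(-1)^n$ on the block $[nv,(n+1)v)$.

Both constant schemes record their first crossing at time $v$. They output $0$ before that time and $\pm1$ afterwards. From then on, their squared errors alternate between $1$ and $9$ in opposite phase, so each averages $5$.

At the start of each odd block the weights are equal, and the CSA has expected squared error $5$. In the next block, the scheme about to suffer error $9$ has weight $1/(1+\exp(-8\eta v))$, so the expected squared error is $5+4\tanh(4\eta v)$. Hence
$$\lim_{T\to\infty}\frac{E[e_T(L^T_{\rm CSA})]-e(L_0^*)}{T}=2\tanh(4\eta v). \tag{9}$$
Inequality (6) would bound this limit by $2\eta v$. That is false at $\eta v=1/2$, since $2\tanh2>1$. The hypothesis $|x_t|\le A/2$ alone therefore does not justify the constant $\rho A$. Theorem 1 still applies here, with $D=9$.

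## 5. SUMMARY

Under conditions (C1) and (C2), we have derived the main bound of [1], with its original constants, from a single differential equation for the weights. Integrating that equation controls the continuously updated converter. Averaging it against the current errors controls the cost of waiting for the next update. The same calculation covers incomplete blocks, unequal update periods, and delays.

## APPENDIX

## A. PROOF OF THEOREM 1

*Proof.* Let $m_t=\sum_k w_t^kf_t^k$, which lies in $[0,D]$. Since the $f_t^k$ are bounded, $e_t^k$, $w_t^k$, and $\ln w_t^k$ are Lipschitz on $[0,T]$, so each is the integral of its derivative. Differentiating the logarithm of (2) gives, for almost every $t$,
$$\frac{1}{w_t^k}\frac{dw_t^k}{dt}=\eta\,(m_t-f_t^k). \tag{A.1}$$

*Step 1.* Integrate (A.1) over $[0,T]$, with $k$ the index of $L_0^*$. Since $w_0^k=1/K$ and $w_T^k\le1$,
$$\int_0^Tm_t\,dt-e(L_0^*)=\frac1\eta\ln\frac{w_T^k}{w_0^k}\le\frac{\ln K}{\eta}. \tag{A.2}$$

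*Step 2.* For $a,b,c\in[0,D]$, we have
$$(a-b)c\le a(D-b). \tag{A.3}$$
Indeed, the left side is nonpositive if $a\le b$, and otherwise it is at most $(a-b)D\le aD-ab$. Now fix $t$. By (A.1) and (A.3), for almost every $s$,
$$-\frac{d}{ds}\sum_kw_s^kf_t^k=\eta\sum_kw_s^k(f_s^k-m_s)f_t^k\le\eta\sum_kw_s^kf_s^k(D-m_s)=\eta\,m_s(D-m_s)\le\frac{\eta D^2}{4}. \tag{A.4}$$

*Step 3.* Integrating (A.4) over $u(t)\le s\le t$ gives
$$\sum_kw_{u(t)}^kf_t^k\le m_t+\frac{\eta D^2}{4}\big(t-u(t)\big). \tag{A.5}$$
On each block, complete or not, the mean of $t-u(t)$ is at most $v/2$. Integrating (A.5) over $[0,T]$ and using (4) and (A.2), we obtain
$$E\big[e_T(L^T_{\rm CSA})\big]\le e(L_0^*)+\frac{\ln K}{\eta}+\frac{\eta D^2}{4}\cdot\frac{vT}{2},$$
which is (5).

A different choice of $L_0$ affects the output only on $[0,v)$, and so adds at most $Dv$ to the error. Setting $D=(\rho A)^2$ gives (6), and substituting the stated $\eta$ gives (7). □

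## B. PROOF OF COROLLARY 1

*Proof.* The expected error is again the right side of (4). The derivation of (A.5) used only $0\le u(t)\le t$. Integrating (A.5) over $[0,T]$ and applying (A.2) gives (8). □
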